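# WARM STARTS ALONG A SEGMENT OF LINEAR PROGRAMS AND THE RANK OF THE PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of linear programs on a line segment of well-posed data, each warm-started from an interior-point iterate of its predecessor by the Newton step correction of Yıldırım and Wright. We count the warm starts that can fail from an iterate that lies in a wide neighborhood of the central path and has duality measure between $\mu$ and a fixed ceiling. The known analysis bounds this number by $\mathcal O(\mu^{-1})$. We show that it is $\mathcal O(\mu^{-(r+1)/(r+2)})$, where $r$ is the rank of the change in the constraint matrix, however many instances and changes of basis there are. The constant is polynomial in the dimension, the condition number, and the size of the perturbation. Up to such factors, the best exponent equals $1/2$ when only the right-hand side and the costs vary. It is strictly larger than $1/2$ when one row of the matrix varies as well, and it is at least $1-\mathcal O(r^{-1/3})$ in general. The lower bounds come from problems whose dimension and condition number are polylogarithmic in $1/\mu$. They also apply to piecewise rational approximations, of bounded degree, to the optimal value.

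**Key words.** warm-start, interior-point methods, parametric linear programming, approximate solution paths

**AMS subject classifications.** 90C51, 90C05, 90C31

## 1. Introduction

This paper studies how far an interior-point warm start must retreat when it is used many times in succession. In the scheme of Yıldırım and Wright [20], one stores the iterates generated for a linear programming (LP) instance. When the data change, one goes back to an iterate whose duality measure is large enough to absorb the change, and corrects it by a single Newton step. Their analysis shows that a duality measure proportional to the size of the perturbation is enough. Their example indicates that this much can be needed when the optimal basis changes.

Suppose now that a fixed change in the data is carried out in many small steps. Can every one of the steps be this bad? Counting changes of basis does not settle the question, since there may be exponentially many. Nor does the discussion in [20, section 6.2], which leaves it unclear whether the Newton step keeps any advantage over a plain least-squares correction once the basis changes.

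We show that the answer depends on the rank $r$ of the change in the constraint matrix. On a segment of well-posed instances traversed in $N$ steps, the median retreat is to a duality measure of order at most $N^{-1-1/(r+1)}$, rather than $N^{-1}$. Here and in the rest of this section we ignore factors polynomial in the dimension, the condition number, and the size of the perturbation. For $r=0$ the order is $N^{-2}$, and this exponent is sharp. The quadratic law already fails for $r=1$. For large $r$, there are small, well-conditioned problems on which every step must retreat to $N^{-1-\mathcal O(r^{-1/3})}$. We do not determine the exact exponent for $r\ge1$.

Other warm-start strategies are described by Gondzio and Grothey [9], who spread the correction over several iterations, and by Skajaa, Andersen, and Ye [16]. Harish [10] treats sequences of conic programs with a varying right-hand side, under a smallness condition on every step.

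The closest results we know concern approximate solution paths. Giesen, Jaggi, and Laue [7] obtain paths of accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ pieces for a class of parametric convex programs. Giesen, Müller, Laue, and Swiercy [8] prove that $\Theta(\epsilon^{-1/2})$ pieces is the right order when the objective is concave in the parameter and the feasible set is fixed; see also Mairal and Yu [13]. Our case $r=0$ is a primal-dual counterpart of that result, and its lower bound is in the spirit of the small polyhedral approximations of Ben-Tal and Nemirovski [3].

When the matrix varies, the optimal value is in general neither convex nor concave. Derval, Ernst, Louveaux, and Miftari [5] develop computable bounds on it, and Boveroux, Carvalho, Lodi, and Louveaux [4] study the complexity of finding its extrema. For matrix perturbations we are not aware of an earlier upper bound with exponent below $1$. Nor do we know of a lower bound with exponent above $1/2$ for problems of polylogarithmic size.

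Our upper bound is a packing argument, related to Dudley's [6] for convex bodies. The lower bounds turn a nonnegative factorization into a linear program, as in Yannakakis [18], using variables of the kind introduced by Sherali and Adams [15]. The rank-one example adapts an idea of Antonelli and Young [2], who construct vertical curves of Hausdorff dimension greater than two in the Heisenberg group. The large-rank example uses a known low-rank approximation of the triangular sign matrix [1, 12].

Section 2 fixes notation and derives the identity on which the paper rests. Section 3 defines the retreat thresholds and states the main results. The upper bound is proved in section 4 and the lower bounds in section 5. Section 6 draws consequences for algorithms, solution paths, and the least-squares correction. Section 7 lists what remains open.

## 2. Preliminaries: Segments of instances, Newton step corrections, a basic identity

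A data instance $d=(A,b,c)$, with $A\in R^{m\times n}$, defines the pair of problems

$$\min\ c^Tx\ \text{ s.t. } Ax=b,\ x\ge0,\qquad\qquad \max\ b^Ty\ \text{ s.t. } A^Ty+s=c,\ s\ge0.$$

Norms are Euclidean, and $\|d\|=\max(\|A\|,\|b\|,\|c\|)$. As in [20], $\rho(d)$ is the distance from $d$ to the boundary of the set of instances that are strictly primal and dual feasible, and $\mathcal C(d)=\|d\|/\rho(d)$ is the condition number.

We study the segment

$$d(t)=(A(t),b(t),c(t))=d+t\,\Delta d,\qquad 0\le t\le1,\qquad \Delta d=(\Delta A,\Delta b,\Delta c)\ne0.$$

The segment is *regular* if every $d(t)$ is strictly primal and dual feasible and every $A(t)$ has full row rank. In that case $\mathcal C=\max_t\mathcal C(d(t))$ is finite. Throughout, the segment is regular and $\operatorname{rank}\Delta A\le r$.

For $z=(x,y,s)$ we write $\mu(z)=x^Ts/n$. The matrices $X$ and $S$ are diagonal with diagonals $x$ and $s$, and $e$ is the vector of ones. The wide neighborhood $\mathcal N_{-\infty}(\gamma;t)$ consists of the strictly feasible points of $d(t)$ with $x_is_i\ge\gamma\mu(z)$ for all $i$. We fix

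$$0<\gamma<\gamma_0<1,\qquad \xi=\gamma_0-\gamma.$$

We also fix a ceiling $\bar\mu>0$ on the duality measures under consideration. By [20, Theorem 2.1], which adapts a result of Nunez and Freund [14], every strictly feasible point of any $d(t)$ with $\mu(z)\le\bar\mu$ satisfies

$$\|x\|,\ \|y\|\ \le\ R\stackrel{\rm def}{=}\mathcal C\Big(\mathcal C+\frac{n\bar\mu}{\min_t\|d(t)\|}\Big).$$

We measure the size of the segment by

$$V=R\,(\|\Delta b\|+\|\Delta c\|)+R^2\|\Delta A\|. \tag{2.1}$$

Let $z$ be strictly feasible for $d(t)$. Its *Newton step correction* to $d(t')$ [19, 20] is the point $\tilde z=z+(\Delta x,\Delta y,\Delta s)$ defined by

$$A(t')\tilde x=b(t'),\qquad A(t')^T\tilde y+\tilde s=c(t'),\qquad S\Delta x+X\Delta s=0. \tag{2.2}$$

This system is nonsingular, and its solution is continuous in $t'$. The correction *succeeds* if $\tilde z\in\mathcal N_{-\infty}(\gamma;t')$. The last equation in (2.2) gives

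$$\frac{\tilde x_i}{x_i}+\frac{\tilde s_i}{s_i}=2,\qquad \tilde x_i\tilde s_i=x_is_i-x_is_i\Big(\frac{\Delta x_i}{x_i}\Big)^2. \tag{2.3}$$

The correction therefore lowers $x^Ts$ by the nonnegative amount

$$L(z,t')\stackrel{\rm def}{=}-\Delta x^T\Delta s=\sum_i x_is_i\,(\Delta x_i/x_i)^2 .$$

**LEMMA 2.1.** *If $z\in\mathcal N_{-\infty}(\gamma_0;t)$ and $L(z,t')\le\xi\mu(z)$, then the correction succeeds and $\mu(\tilde z)\le\mu(z)$.*

*Proof.* We have $(\Delta s_i/s_i)^2=(\Delta x_i/x_i)^2\le\xi/\gamma_0<1$, so $(\tilde x,\tilde s)>0$. By (2.3), $\tilde x_i\tilde s_i\ge(\gamma_0-\xi)\mu(z)\ge\gamma\mu(\tilde z)$. ∎

Next we define

$$G(x,y)=\Delta c^Tx+\Delta b^Ty-y^T\Delta A\,x,\qquad K(z,z')=G(x,y')-G(x',y).$$

The function $K$ is skew-symmetric. For points obeying the bound $R$, we have $|K|\le2V$.

**LEMMA 2.2.** *If $z$ satisfies the equality constraints of $d(t)$ and $z'$ those of $d(t')$, then*

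$$(t'-t)\,K(z,z')=x^Ts'+x'^Ts-x^Ts-x'^Ts'=-(x'-x)^T(s'-s). \tag{2.4}$$

*Proof.* Substituting $s'=c(t')-A(t')^Ty'$ and $A(t)x=b(t)$, we obtain

$$x^Ts'=c(t)^Tx-b(t')^Ty'+(t'-t)\,G(x,y').$$

Add the same equation with the two points exchanged, and use $x^Ts=c(t)^Tx-b(t)^Ty$ and its analogue for $z'$. ∎

In particular, $L(z,t')=(t'-t)K(z,\tilde z)$. The lemma also shows that $K(z,z')\ge0$ for optimal solutions at parameters $t<t'$. A failed warm start thus requires a large value of $K$ across a short interval, while the order of the parameters constrains the sign of $K$ between different intervals.

## 3. Retreat thresholds and the main results

For $t<t'$, the *retreat threshold* is

$$\mu^*(t,t')=\sup\{\mu(z):\ z\in\mathcal N_{-\infty}(\gamma_0;t),\ \mu(z)\le\bar\mu,\ \text{the correction to } d(t') \text{ fails}\},$$

with $\sup\emptyset=0$. Every iterate in the neighborhood with duality measure in $(\mu^*,\bar\mu]$ yields a valid warm start, whichever method produced it. Given $0\le t_1<\dots<t_N\le1$, we write $\mu_j^*=\mu^*(t_j,t_{j+1})$.

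We call an interval $[t,t']$ *$\mu$-critical* if there is a *witness* $z\in\mathcal N_{-\infty}(\gamma_0;t)$ with

$$\mu\le\mu(z)\le\bar\mu,\qquad L(z,t')\ge\xi\mu(z).$$

By Lemma 2.1, the interval is $\mu$-critical whenever $\mu^*(t,t')>\mu$.

Let $z$ be a witness. Since $L(z,t)=0$, there is a $t''\in(t,t']$ with $L(z,t'')=\xi\mu(z)$. By Lemmas 2.1 and 2.2, the correction $z'$ of $z$ to $d(t'')$ is strictly feasible and satisfies

$$\mu(z')\le\mu(z),\qquad K(z,z')\ge\frac{\xi\mu(z)}{t'-t}. \tag{3.1}$$

Since $K\le2V$, it follows that

$$\mu^*(t,t')\le\frac{2V}{\xi}\,(t'-t).$$

This is the linear law of [20, Propositions 5.4 and 5.5] in our notation. It allows up to $2V/(\xi\mu)$ of the thresholds $\mu_j^*$ to exceed $\mu$. Our first theorem lowers the exponent.

**THEOREM 3.1.** *On a regular segment with $\operatorname{rank}\Delta A\le r$, any family of nonoverlapping $\mu$-critical intervals has at most*

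$$F(\mu)\stackrel{\rm def}{=}\frac{96\,n}{\xi}\Big(\frac{V}{n\mu}\Big)^{\frac{r+1}{r+2}} \tag{3.2}$$

*members. In particular, for every $N$ and every choice of $t_1<\dots<t_N$, at most $F(\mu)$ of the thresholds $\mu^*_j$ exceed $\mu$.*

Rearranging (3.2), we find that the $k$th largest threshold satisfies

$$n\mu^*_{(k)}\le V\Big(\frac{96\,n}{\xi k}\Big)^{1+\frac1{r+1}}. \tag{3.3}$$

The iteration estimates of [20] are governed by the logarithmic depth of the retreat above a target level $\mu$. The total depth is bounded independently of $N$:

$$\sum_j\max\Big(0,\log\frac{\mu_j^*}{\mu}\Big)\le\int_\mu^\infty F(\mu')\,\frac{d\mu'}{\mu'}\le2F(\mu).$$

To discuss sharpness, take $\bar\mu=1$. Let $\alpha_r$ be the infimum of the numbers $\alpha$ for which there is a polynomial $P$ such that

$$\#\{j:\mu_j^*>\mu\}\le P(n,V)\,\mu^{-\alpha} \tag{3.4}$$

for all $\mu\in(0,1)$, all regular segments with $\operatorname{rank}\Delta A\le r$, and all sequences of parameters. Clearly $\alpha_r$ is nondecreasing in $r$. Because of the factor $P(n,V)$, an example that spends one variable on each bad step gives no information about $\alpha_r$.

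**THEOREM 3.2.** *We have*

$$\alpha_0=\frac12,\qquad\qquad \frac12<\alpha_r\le1-\frac1{r+2}\quad(r\ge1).$$

*Moreover, there is an absolute constant $C$ such that $\alpha_r\ge1-Cr^{-1/3}$ for all $r\ge1$.*

The upper bounds follow from Theorem 3.1. The lower bounds are proved in section 5, with examples in which $\Delta A$ has at most $r$ nonzero rows. In these examples the correction fails from *every* strictly feasible point of small duality measure, centered or not.

## 4. The upper bound

The rank of $\Delta A$ enters through the following packing lemma.

**LEMMA 4.1.** *Let $\kappa>0$, and let $z_1,z_1',\dots,z_k,z_k'$ be points whose $x$ and $y$ components have norm at most $R$. Suppose that*

$$K(z_j,z_j')\ge2\kappa\ \text{ for all } j,\qquad K(z_i',z_j)\ge-\kappa\ \text{ for all } i<j.$$

*Then $k\le(16V/\kappa)^{r+1}$.*

*Proof.* We may assume $k\ge1$, so that $\kappa\le V$. Use the singular value decomposition to write $\Delta A=U^TW$, where $U$ and $W$ have $r$ rows and $\|U\|=\|W\|=\|\Delta A\|^{1/2}$. Put

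$$g(z)=\Delta b^Ty-\Delta c^Tx,\qquad p(z)=(Uy,\,Wx),\qquad q(z)=(Wx,\,-Uy).$$

Then

$$K(z,z')=g(z')-g(z)+p(z)^Tq(z'). \tag{4.1}$$

For the points in question, $\|p\|=\|q\|$ and $|g|+\frac12\|p\|^2\le V$.

Write $p_j=p(z_j)$ and $q_j=q(z_j')$. For $w\in R^{2r}$, define

$$\psi_j(w)=g(z_j)+\tfrac12\|w-p_j\|^2,\qquad \chi_j(w)=g(z_j')+w^Tq_j-\tfrac12\|q_j\|^2 .$$

By (4.1), for all $i$ and $j$,

$$\chi_i(w)-\psi_j(w)=K(z_j,z_i')-\tfrac12\|w-p_j-q_i\|^2. \tag{4.2}$$

Consider the sets

$$Z_j=\{(w,h):\ \|w-p_j-q_j\|\le\sqrt\kappa,\ \ \psi_j(w)<h<\chi_j(w)-\kappa\}\subset R^{2r+1}.$$

For $i<j$, skew-symmetry gives $K(z_j,z_i')\le\kappa$, so $\chi_i-\kappa\le\psi_j$ everywhere by (4.2). Hence the sets $Z_j$ are disjoint. Taking $i=j$ in (4.2), we see that $Z_j$ has height at least $\kappa/2$ over a ball of radius $\sqrt\kappa$.

On $Z_j$ we have $\|w\|\le2\sqrt{2V}+\sqrt V\le4\sqrt V$ and $h>-V$. We also have

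$$h<\chi_j(w)=g(z_j')+\tfrac12\|q_j\|^2+p_j^Tq_j+(w-p_j-q_j)^Tq_j\le(3+\sqrt2)V\le5V.$$

Comparing volumes, we obtain $k\,\kappa^{r+1}/2\le(16V)^r\cdot6V$, which implies the result. (For $r=0$ the ball is a point and volume means length.) ∎

Formula (4.1) identifies $K$, up to normalization, with the central coordinate of a quotient of two points in the Heisenberg group of dimension $2r+1$. This is the link with the curves studied in [2].

**LEMMA 4.2.** *A family of nonoverlapping $\mu$-critical intervals with lengths in $(\delta/2,\delta]$ has at most*

$$\frac{36\,n}{\xi}\Big(\frac{32V\delta}{\xi\mu}\Big)^{r+1} \tag{4.3}$$

*members.*

*Proof.* Suppose first that each interval has a witness of duality measure at most $2\mu$. Number the intervals from left to right. Let $z_j$ be the witness of the $j$th, and let $z_j'$ be the point given by (3.1). With $\kappa=\xi\mu/(2\delta)$, we have $K(z_j,z_j')\ge2\kappa$.

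Let $\nu=1+\lceil16n/\xi\rceil\le18n/\xi$. If $j\ge i+\nu$, then at least $\nu-1$ intervals lie between the parameters of $z_i'$ and $z_j$. These parameters therefore differ by at least $8n\delta/\xi$. Both points are feasible, with duality gaps at most $2n\mu$, so (2.4) gives

$$K(z_i',z_j)\ge-\frac{4n\mu}{8n\delta/\xi}=-\kappa .$$

Lemma 4.1 now applies to each residue class of indices modulo $\nu$. The family has at most $\nu(16V/\kappa)^{r+1}$ members, which is at most half of (4.3).

In general, group the intervals by the integer $k\ge0$ for which the witness has duality measure in $[2^k\mu,2^{k+1}\mu)$. Apply the first case with $2^k\mu$ in place of $\mu$, and sum over $k$. ∎

*Proof of Theorem 3.1.* Define $\delta_0>0$ by

$$\frac1{\delta_0}=\frac{72\,n}{\xi}\Big(\frac{32V\delta_0}{\xi\mu}\Big)^{r+1}. \tag{4.4}$$

With $a=1/(r+2)\le1/2$, we have $72^a32^{1-a}\le48$, and so

$$\frac1{\delta_0}=72^a\,32^{1-a}\,\frac n\xi\Big(\frac V{n\mu}\Big)^{1-a}\le\frac{F(\mu)}2 .$$

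At most $1/\delta_0$ of the intervals are longer than $\delta_0$. By Lemma 4.2, at most $2^{-k-1}/\delta_0$ have length in $(2^{-k-1}\delta_0,2^{-k}\delta_0]$, for each $k\ge0$. The total is at most $2/\delta_0\le F(\mu)$. ∎

## 5. Lower bounds

We start from a finite matrix with a triangular sign pattern and repeat it at $J$ scales. This produces exponentially many instances in $J$, and we show that $\mathcal O(J^3)$ variables suffice to describe them. The three lower bounds in Theorem 3.2 come from three choices of the matrix.

### 5.1. Seeds and their iterates

A *seed of rank $r$* consists of an even integer $M\ge2$, a number $\theta>0$, and elements $u_k,w_k\in R^r$ and $\eta_k\in R$ indexed by the digits $k=0,\dots,M-1$. We require that the matrix

$$\phi(k,l)=\eta_l-\eta_k+u_k^T(w_l-w_k)$$

satisfy, for all digits $k\ne l$ and all digits $k',l'$,

$$(l-k)\,\phi(k,l)>0, \tag{5.1}$$

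$$\max\big\{\theta^2|\phi(k',l')|,\ \ \theta|(u_k-u_l)^Tw_{k'}|,\ \ \theta|u_{k'}^T(w_k-w_l)|\big\}\le\tfrac1{16}|\phi(k,l)|. \tag{5.2}$$

Condition (5.2) implies $\theta\le1/4$. The *exponent* of the seed is

$$\alpha=\frac{\log M}{\log(16M/\theta^2)}. \tag{5.3}$$

Fix a seed and an integer $J\ge3$, and let $\tau$ and $\sigma$ range over the $N=M^J$ strings of $J$ digits. Put

$$\lambda=\frac1{16M},\qquad \phi_0=\min_{k\ne l}|\phi(k,l)|,\qquad \epsilon=\frac{\phi_0}8(\lambda\theta^2)^J=\frac{\phi_0}8N^{-1/\alpha}.$$

To each string we attach a parameter and an intended optimal value:

$$T^\tau=\sum_{i=1}^J\lambda^i\tau_i,\qquad v^\tau=(-1)^{\tau_J}\epsilon .$$

Since

$$\sum_{j>i}(M-1)\lambda^j\le\lambda^i/16, \tag{5.4}$$

the numbers $T^\tau$ lie in $[0,1]$ and increase in lexicographic order. Because $M$ is even, the values $v^\tau$ alternate in sign in this order.

Define $\Gamma(\tau,\sigma)=\sum_{i=1}^J\Gamma_i$, where

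$$\Gamma_i=\theta^{2i}\phi(\tau_i,\sigma_i)+\sum_{j>i}\theta^{i+j}\Big[(u_{\tau_i}-u_{\sigma_i})^Tw_{\sigma_j}+u_{\tau_j}^T(w_{\sigma_i}-w_{\tau_i})\Big]. \tag{5.5}$$

Note that $\Gamma_i=0$ when $\tau_i=\sigma_i$. Collecting terms, we obtain

$$\Gamma(\tau,\sigma)=\zeta^\tau+\eta^\sigma+(u^\tau)^Tw^\sigma, \tag{5.6}$$

where

$$u^\tau=\sum_i\theta^iu_{\tau_i},\qquad \zeta^\tau=-\sum_i\theta^{2i}(\eta_{\tau_i}+u_{\tau_i}^Tw_{\tau_i})-\sum_{i<j}\theta^{i+j}u_{\tau_j}^Tw_{\tau_i},$$

$$w^\sigma=\sum_i\theta^iw_{\sigma_i},\qquad \eta^\sigma=\sum_i\theta^{2i}\eta_{\sigma_i}-\sum_{i<j}\theta^{i+j}u_{\sigma_i}^Tw_{\sigma_j}.$$

Thus the rank of the bilinear part does not grow with $J$. Finally, set

$$Q(\tau,\sigma)=(T^\sigma-T^\tau)\,\Gamma(\tau,\sigma)+v^\tau-v^\sigma .$$

**LEMMA 5.1.** *We have $Q(\sigma,\sigma)=0$, and $Q(\tau,\sigma)\ge2\epsilon$ for $\tau\ne\sigma$. For each fixed $\sigma$, the function $\tau\mapsto Q(\tau,\sigma)$ is a sum of nonnegative functions, each depending on at most three digits of $\tau$.*

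*Proof.* Let $h_i=\lambda^i(\sigma_i-\tau_i)$ and

$$Q_i=h_i\sum_{j\ge i}\Gamma_j+\Gamma_i\sum_{j>i}h_j,$$

with $v^\tau-v^\sigma$ added when $i=J$. Then $Q=\sum_iQ_i$, and $Q_i=0$ whenever $\tau_i=\sigma_i$.

Fix $\sigma$, a position $i$, and a value $\tau_i=k\ne\sigma_i$. Regard the other digits of $\tau$ as variables. By the *size* of a sum we mean the sum of the maximum absolute values of its terms. Put $\varphi=\theta^{2i}|\phi(k,\sigma_i)|$. We make three estimates.

- By (5.2), the sum over $j$ in (5.5) has size at most $2\varphi/(16(1-\theta))\le\varphi/6$. Hence $\Gamma_i$ has size at most $7\varphi/6$.
- In the same way, $\Gamma_j$ has size at most $\frac76\theta^{2j}\max|\phi|$. By (5.2), $\sum_{j>i}\Gamma_j$ has size at most $\frac76\cdot\varphi/(16(1-\theta^2))\le7\varphi/90$.
- By (5.4), $\sum_{j>i}h_j$ has size at most $|h_i|/16$.

By (5.1), the leading term of $Q_i$ is

$$\beta=h_i\theta^{2i}\phi(k,\sigma_i)=|h_i|\varphi\ge8\epsilon .$$

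In particular, $|v^\tau-v^\sigma|\le\beta/4$. Multiplying out, we obtain $Q_i=\beta+\sum_\iota f_\iota$, where each $f_\iota$ depends on at most two of the remaining digits and

$$\sum_\iota\|f_\iota\|_\infty\le\Big(\frac16+\frac7{90}+\frac7{96}+\frac14\Big)\beta\le\frac34\beta .$$

Hence

$$Q_i=\Big(\beta-\sum_\iota\|f_\iota\|_\infty\Big)+\sum_\iota\big(\|f_\iota\|_\infty+f_\iota\big).$$

The first term is at least $2\epsilon$, and the others are nonnegative. Multiply by the indicator of $\tau_i=k$ and sum over $i$ and $k\ne\sigma_i$ to complete the proof. ∎

### 5.2. The linear programs

We introduce one variable for each triple of positions and each assignment of digits to that triple. Let $p^\tau$ be the $0$–$1$ vector that records the assignments agreeing with $\tau$. It has $\binom J3M^3$ components.

Suppose that a function $f^\tau$ is a sum of terms, each depending on at most three digits. Assigning every term to one triple that contains its digits, we obtain a row vector $[f]$ with $[f]\,p^\tau=f^\tau$ for all $\tau$. This vector is nonnegative if the terms are. The construction applies to $T$, $v$, $\zeta$, $T\zeta$, and, row by row, to $u$ and $Tu$. In these cases the terms decay geometrically, so all entries are bounded by a constant that depends only on the seed.

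The average of the vectors $p^\tau$ is $\bar p=M^{-3}e$. Let $B$ be a matrix with orthonormal rows such that $\{p:Bp=B\bar p\}$ is their affine hull. A vector $f$ then lies in the range of $B^T$ if and only if $f^Tp^\tau$ does not depend on $\tau$. In particular, $e$ lies in this range.

Put

$$f(t)^T=[v]-[T\zeta]+t\,[\zeta],\qquad E(t)=\begin{bmatrix}[T]\\ [Tu]-t\,[u]\end{bmatrix}.$$

Let $\Lambda\ge1$ be a constant, depending only on the seed, that bounds the entries of $\eta^\sigma$ and $w^\sigma$. The instance $d(t)$ is

$$\begin{aligned}\min\ \ &f(t)^Tp+\Lambda e^T(x^++x^-)\\ \text{s.t. }\ &Bp=B\bar p,\qquad E(t)\,p+x^+-x^-=t\,e_1,\qquad (p,x^+,x^-)\ge0,\end{aligned} \tag{5.7}$$

where $x^\pm\in R^{r+1}$ and $e_1$ is the first unit vector. The data are affine in $t$.

**THEOREM 5.2.** *Given a seed of rank $r$ and exponent $\alpha$, and given $J\ge3$, the segment (5.7) is regular and has the following properties. The implied constants depend only on the seed.*

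*(a) The matrix $\Delta A$ has at most $r$ nonzero rows, and $n=\mathcal O(\log^3N)$. For all $t\in[0,1]$, we have $1\le\|d(t)\|=\mathcal O(n^{1/2})$ and $\mathcal C(d(t))=\mathcal O(n^{3/2})$.*

*(b) The optimal values of the $N$ instances $d(T^\tau)$ alternate between $\epsilon$ and $-\epsilon$, where $\epsilon=(\phi_0/8)N^{-1/\alpha}$.*

*(c) If $z$ is strictly feasible for one of these instances and $\mu(z)<\gamma\epsilon/n^2$, then its Newton step correction to any other one fails.*

*Consequently, $\alpha_r\ge\alpha$.*

*Proof.* (a) The statements about $\Delta A$, $n$, and $\|d(t)\|$ follow from the construction. The map

$$(b_1,b_2)\mapsto(B^Tb_1,\ b_2-E(t)B^Tb_1,\ 0)$$

is a right inverse of $A(t)$ with norm $\mathcal O(n^{1/2})$. Hence the smallest singular value of $A(t)$ is $\Omega(n^{-1/2})$.

Take $p=\bar p$, and let $x^\pm$ be $e$ plus the positive and negative parts of $te_1-E(t)\bar p$. The vector $E(t)\bar p$ is an average of the bounded vectors $E(t)p^\tau$. We therefore have a primal feasible point with $x\ge M^{-3}e$ and $\|x\|=\mathcal O(n^{1/2})$. Next take $y=(y_0,0)$ with $B^Ty_0=-(1+\|f(t)\|_\infty)e$. This is a dual feasible point with $s\ge e$ and $\|y\|=\mathcal O(n^{1/2})$. So the segment is regular.

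Now perturb $d(t)$ by data of norm at most $c_0/n$, where $c_0$ is a small constant. The smallest singular value remains $\Omega(n^{-1/2})$, and the residuals of the two points above are $\mathcal O(c_0n^{-1/2})$. A least-squares change of norm $\mathcal O(c_0)$ in $x$ restores primal feasibility, and a change of norm $\mathcal O(c_0)$ in $s$ restores dual feasibility. For small $c_0$, both vectors stay positive. Thus $\rho(d(t))\ge c_0/n$, and $\mathcal C(d(t))=\mathcal O(n^{3/2})$.

(b) The point $x^\tau=(p^\tau,0,0)$ is feasible for $d(T^\tau)$ and has objective value $v^\tau$. To construct a dual point for $d(T^\sigma)$, put $\pi=(\eta^\sigma,w^\sigma)$. By (5.6), for every $\tau$,

$$\big(f(T^\sigma)-E(T^\sigma)^T\pi\big)^Tp^\tau=v^\tau+(T^\sigma-T^\tau)\Gamma(\tau,\sigma)-T^\sigma\eta^\sigma=Q(\tau,\sigma)+v^\sigma-T^\sigma\eta^\sigma .$$

By Lemma 5.1, there is a vector $q^\sigma\ge0$ with $(q^\sigma)^Tp^\tau=Q(\tau,\sigma)$ for all $\tau$. The inner product of $f(T^\sigma)-E(T^\sigma)^T\pi-q^\sigma$ with $p^\tau$ is then independent of $\tau$, so this vector equals $B^Ty_0$ for some $y_0$. It follows that

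$$y^\sigma=(y_0,\pi),\qquad s^\sigma=(q^\sigma,\ \Lambda e-\pi,\ \Lambda e+\pi)$$

is dual feasible for $d(T^\sigma)$, and

$$(x^\tau)^Ts^\sigma=Q(\tau,\sigma). \tag{5.8}$$

Since $Q(\sigma,\sigma)=0$, the point $(x^\sigma,y^\sigma,s^\sigma)$ is optimal. This proves (b).

(c) Let $z$ be strictly feasible for $d(T^\tau)$. Suppose that its correction $\tilde z$ to $d(T^\sigma)$ succeeds, where $\sigma\ne\tau$. Applying (2.4) with equal parameters, once at $T^\tau$ and once at $T^\sigma$, we obtain

$$(x^\tau)^Ts\le n\mu(z),\qquad \tilde x^Ts^\sigma\le n\mu(\tilde z).$$

Since $\tilde x_i\tilde s_i\ge\gamma\mu(\tilde z)$, the second inequality gives $s^\sigma\le(n/\gamma)\tilde s$. By (2.3), $\tilde s\le2s$. Combining these bounds with (5.8) and Lemma 5.1, we have

$$2\epsilon\le(x^\tau)^Ts^\sigma\le\frac{2n}\gamma\,(x^\tau)^Ts\le\frac{2n^2}\gamma\,\mu(z),$$

which proves (c).

For the last claim, take $\bar\mu=1$. Then $V=\mathcal O(n^7)$ by (a) and (2.1). Let $J$ be large, and put $\mu=\gamma\epsilon/(3n^2)$. Applying (c) to the central path points of duality measure $2\mu$, we see that all $N-1$ thresholds exceed $\mu$. If (3.4) held with an exponent $\alpha'<\alpha$, we would have $N-1\le N^{\alpha'/\alpha}(\log N)^{\mathcal O(1)}$, which is false for large $J$. ∎

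### 5.3. Perturbations in *b* and *c*

For $r=0$, take $\eta_k=k$ and $\theta^2=1/(16M)$. Then $\phi(k,l)=l-k$, and (5.1) and (5.2) hold. The exponent is $\log M/\log(256M^2)$, which tends to $1/2$ as $M\to\infty$. Together with Theorem 3.1, this proves that $\alpha_0=1/2$.

### 5.4. Perturbations in one row of *A*

By (5.3), a seed has exponent greater than $1/2$ exactly when $M\theta^2>16$. We therefore need a matrix $\phi$ whose smallest off-diagonal entry, in absolute value, is a large multiple of $\max|\phi|/M$. We obtain one by winding a curve repeatedly into finer and finer helices.

For smooth real functions $u,w,\eta$ on $[0,1]$, let

$$\Phi(a,a')=\eta(a')-\eta(a)+u(a)\big(w(a')-w(a)\big),\qquad \Psi(a,a')=\frac{\Phi(a,a')}{a'-a},$$

where $\Psi$ is extended continuously to the diagonal. Call the triple *admissible* if $\Psi>0$ and $|\Phi|<2$ on $[0,1]^2$. Put $H=\min_a\Psi(a,a)$.

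**LEMMA 5.3.** *There are admissible triples with $H$ arbitrarily large.*

*Proof.* The triple $u=w=0$, $\eta(a)=a$ is admissible, with $H=1$. It suffices to show that $H$ can always be increased by a factor $6/5$.

Given an admissible triple and a large number $\omega$, set

$$u_1(a)=-\sqrt{\frac H{2\omega}}\,\sin\omega a,\qquad w_1(a)=\sqrt{\frac H{2\omega}}\,\cos\omega a .$$

Define a new triple by

$$\tilde u=u+u_1,\qquad \tilde w=w+w_1,\qquad \tilde\eta(a)=\eta(a)-u(a)w_1(a)+\frac H{8\omega}\sin2\omega a .$$

Substitution gives

$$\tilde\Phi(a,a')=\Phi(a,a')-\big(u(a')-u(a)\big)w_1(a')+u_1(a)\big(w(a')-w(a)\big)+\Theta(a,a'),$$

where

$$\Theta(a,a')=\frac H{2\omega}\Big[-\sin\omega a\,(\cos\omega a'-\cos\omega a)+\tfrac14(\sin2\omega a'-\sin2\omega a)\Big].$$

Since $u$ and $w$ are Lipschitz, we have, uniformly on the square,

$$\tilde\Psi=\Psi+\frac{\Theta}{a'-a}+\mathcal O(\omega^{-1/2}).$$

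Moreover, $|\Theta|\le\frac34H|a'-a|$ and $|\Theta|=\mathcal O(1/\omega)$. On the diagonal, the quotient $\Theta/(a'-a)$ equals

$$\tfrac H2\big(\sin^2\omega a+\tfrac12\cos2\omega a\big)=\tfrac H4 .$$

Choose a strip around the diagonal, independent of $\omega$, on which $\Psi\ge\frac78H$. On this strip, $\tilde\Psi\ge H/8-\mathcal O(\omega^{-1/2})$. Outside it, $\tilde\Psi\to\Psi$ uniformly as $\omega\to\infty$. Also, $\tilde\Phi\to\Phi$ uniformly on the whole square. For large $\omega$, the new triple is therefore admissible, and its diagonal values are at least $\frac54H-\mathcal O(\omega^{-1/2})\ge\frac65H$. ∎

**PROPOSITION 5.4.** *There is a seed of rank one with exponent greater than $1/2$. Hence $\alpha_1>1/2$.*

*Proof.* Fix an admissible triple with $H>1024$. For a large even $M$, let $u_k,w_k,\eta_k$ be the values of its three functions at $k/M$, and put $\theta^2=H/(64M)$. Then $\phi(k,l)=\Phi(k/M,l/M)$, and (5.1) holds.

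We have $\Psi\ge H/2$ on a fixed strip around the diagonal, and $|\Phi|$ is bounded away from zero outside that strip. For large $M$, therefore,

$$|\phi(k,l)|\ge\frac H{2M}\qquad(k\ne l).$$

Since $|\phi|<2$, the first bound in (5.2) follows.

The differences $|u_k-u_l|$ and $|w_k-w_l|$ are $\mathcal O(|k-l|/M)$. Since $\min\Psi>0$, they are $\mathcal O(|\phi(k,l)|)$, with constants independent of $M$. The functions $u$ and $w$ are bounded and $\theta\to0$, so the other two bounds in (5.2) hold for large $M$. Finally, $M\theta^2=H/64>16$. ∎

### 5.5. Perturbations of large rank

We use the Johnson–Lindenstrauss lemma [11] in the following form. For any $P\ge2$ vectors in a Euclidean space and any $\delta\in(0,1)$, there is a linear map into $R^r$, with $r=\mathcal O(\delta^{-2}\log P)$, that preserves all their squared norms to within a factor $1\pm\delta$. The approximation of the sign matrix derived from it below is standard; see [1, 12].

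**PROPOSITION 5.5.** *For each integer $D\ge1$ there is a seed of rank $\mathcal O(D^3)$ with exponent at least $1-17/D$.*

*Proof.* Let $M=2^D$, and regard the digits as binary words of length $D$. We work in the space whose coordinates are indexed by the nonempty binary words of length at most $D$.

Let $\hat u_k$ be the sum of the unit vectors of the $D$ prefixes of $k$. To form $\hat w_l$, flip the last bit of each prefix of $l$, and take the unit vector of the resulting word. Give it the sign $+$ if the flipped bit was $1$ and the sign $-$ otherwise, and add these $D$ vectors. Only the first position at which $k$ and $l$ differ contributes to the inner product. Hence

$$\hat u_k^T\hat w_l=\operatorname{sign}(l-k),\qquad \|\hat u_k\|^2=\|\hat w_l\|^2=D .$$

Apply the Johnson–Lindenstrauss lemma to the $2M^2$ vectors $\hat u_k\pm\hat w_l$, with $\delta=1/(4D)$. By polarization, the images $u_k$ and $w_l$, which lie in dimension $\mathcal O(D^3)$, satisfy

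$$|u_k^Tw_l-\operatorname{sign}(l-k)|\le\tfrac14\qquad\text{for all } k,l .$$

Take $\eta_k=0$. Then $\phi(k,l)$ is within $1/2$ of $\operatorname{sign}(l-k)$, and the two inner products in (5.2) are at most $5/2$ in absolute value. So (5.1) and (5.2) hold with $\theta=1/80$. The exponent is $D/(D+\log_2102400)\ge1-17/D$. ∎

Taking $D$ proportional to $r^{1/3}$ in Proposition 5.5 and applying Theorem 5.2, we obtain $\alpha_r\ge1-Cr^{-1/3}$. This completes the proof of Theorem 3.2.

## 6. Consequences and comparison of the strategies

### 6.1. Solving a sequence of instances

Theorem 3.1 leads to an algorithm that does not need to know $r$ or $V$. In this subsection $\gamma_0=3/4$, $\xi=1/10$, and $0<\mu\le\bar\mu$. Call a strictly feasible point *centered* if $\mu(z)=\mu$ and $\|XSe-\mu e\|\le\mu/4$.

To move a centered point $z$ from $t$ to $t'$, compute its Newton step correction. If $L(z,t')\le\mu/10$, accept the correction and take one full Newton step toward $XSe=\mu e$. Otherwise reject the interval and treat its two halves in turn, by the same rule.

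**COROLLARY 6.1.** *On a regular segment with $\operatorname{rank}\Delta A\le r$, this procedure turns a centered point of $d(t_1)$ into centered points of $d(t_2),\dots,d(t_N)$. It solves at most $2N+6F(\mu)$ Newton systems.*

*Proof.* An accepted point is strictly feasible by Lemma 2.1. By (2.3), it satisfies $\|\tilde X\tilde Se-\mu e\|\le0.35\mu$. The subsequent Newton step has $\Delta x^T\Delta s=0$, so it restores the duality measure $\mu$.

We use the inequality $\|(a_ia_i')_i\|\le2^{-3/2}\|a+a'\|^2$, valid when $a^Ta'\ge0$ [17, Lemma 5.3]. Applied to the scaled step, it gives

$$\|\Delta X\Delta Se\|\le2^{-3/2}\,\frac{(0.35)^2}{0.65}\,\mu<\frac\mu4 .$$

The pairwise products stay positive along the step, and so the new point is centered.

Every rejected interval is $\mu$-critical. Two intervals produced by the procedure either do not overlap, or one lies in the other and has at most half its length. Thus the rejected intervals with lengths in any range $(\delta/2,\delta]$ do not overlap.

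Let $\delta_0$ be as in (4.4). By Lemma 4.2, at most $1/\delta_0$ rejected intervals have length at most $\delta_0$. At most $\sum_{k\ge0}2^{-k}/\delta_0$ are longer. There are therefore at most $3/\delta_0\le\frac32F(\mu)$ rejections. The procedure treats at most $N+3F(\mu)$ intervals and solves at most two systems for each. ∎

### 6.2. Approximate solution paths

The bounds carry over to the approximation of the whole parametric problem. The pieces below are defined on intervals and have no poles there. We do not require continuity at the breakpoints.

**COROLLARY 6.2.** *(a) On a regular segment with $\operatorname{rank}\Delta A\le r$, and for $0<\mu\le\bar\mu$, there is a path of strictly feasible points with duality gap at most $n\mu$ that has at most $1+F(\mu)$ pieces. Each piece is a rational function of $t$ of degree at most $2r+1$.*

*(b) For the segment of Theorem 5.2, consider any piecewise rational function, with numerators of degree at most $k$, that approximates the optimal value with error less than $\epsilon$. It has at least $N/(k+1)$ pieces, where $N=(\phi_0/(8\epsilon))^{\alpha}$.*

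*Proof.* (a) Take the central path point $z$ of $d(0)$ with duality measure $\mu$. Use its corrections up to the first $t'$ at which $L(z,t')=\xi\mu$, and then start again from the central path point of $d(t')$. Lemma 2.1 gives feasibility and the bound on the gap. Every interval except possibly the last is $\mu$-critical, so Theorem 3.1 bounds their number.

In (2.2), the right-hand side is affine in $t'$, and the coefficient matrix is affine in $t'$ with a linear part of rank at most $2r$. Cramer's rule gives the bound on the degree.

(b) The approximation alternates strictly in sign at the points $T^\tau$. A piece containing $k+2$ of these points would have a nonzero numerator with $k+1$ zeros. ∎

By Proposition 5.4, the exponent $1/2$ of [8] therefore does not extend to problems in which one row of the matrix varies together with $b$ and $c$. This remains so even if we allow rational pieces of any fixed degree and factors polynomial in the dimension and the condition number.

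### 6.3. The least-squares correction

Theorem 3.1 has no analogue for the plain least-squares correction of [20, section 4]. To see this, append to any segment the following independent block, a variant of the example in [20, section 6.3]:

$$\min\ x_1+x_2\quad\text{s.t. } x_1-x_2=1+t,\quad (x_1,x_2)\ge0 .$$

For a step of length $\delta$, the least-squares correction of this block is $(\delta/2,-\delta/2)$. It keeps $x$ positive only if $x_2>\delta/2$. The duality gap is at least $2x_2$, so every step requires $n\mu>\delta$.

Now append this block to the example of section 5.3, with $M=256$. The argument for Theorem 5.2(a) still applies, so $n$ and $V$ are polylogarithmic in $N$. By (5.8), the optimal partition changes at every step. By (5.4), every step has length at least $\frac{15}{16}\lambda^J=\frac{15}{16}N^{-3/2}$.

The least-squares correction thus needs a duality gap of order at least $N^{-3/2}$ at every step. By (3.3), at least half of the thresholds for the Newton step correction are at most $N^{-2}(\log N)^{\mathcal O(1)}$. The Newton step can therefore keep a polynomial advantage even when the optimal partition changes at every step.

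## 7. Conclusions

Along a regular segment of linear programs, the linear retreat threshold of [20] cannot be attained at most steps of a long sequence if the rank of the change in $A$ is fixed. The exponent that counts the bad steps is $1/2$ for changes in $b$ and $c$. It lies strictly between $1/2$ and $1$ for every positive rank, and it tends to $1$ as the rank grows.

The exact value of $\alpha_r$ is open for every $r\ge1$. We have shown that $1/2<\alpha_1\le2/3$, but the excess over $1/2$ supplied by Proposition 5.4 is small and we have not computed it. For large $r$, our bounds place $1-\alpha_r$ between $1/(r+2)$ and $\mathcal O(r^{-1/3})$.

The constants have not been optimized, and (3.2) improves on the linear count only when $V/(n\mu)>48^{r+2}$. The lower bounds concern single Newton step corrections and piecewise rational approximations. They do not restrict all reoptimization algorithms.
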